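# A Trichotomy for Model Checking MDPs with ω-Regular Relations between Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational properties of Markov decision processes (MDPs) compare probabilities of events that each concern one run. They are decidable over general schedulers. Probabilistic hyperlogics, whose events may relate several runs, are not. We determine which relations between runs cause the difference.

Fix an ω-regular relation $R$. Consider the logic whose events are Boolean combinations of instances of $R$ and ω-regular conditions on single runs. It has arithmetic on probabilities and arbitrary scheduler quantifiers, but no nested probability operators. For finite MDPs and independent runs, exactly one of three cases occurs. If $R$ is a Boolean combination of single-run conditions, model checking is decidable. If $R$ also needs to compare finitely many time points, each defined ω-regularly by one run, model checking is undecidable, but all values can be approximated under any quantifier alternation. For every other $R$, even approximation is impossible. Which case applies is decidable from an automaton for $R$. Undecidability needs only two existential quantifiers, while our inapproximability proof uses alternation for some relations.

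## 1 Introduction

An MDP describes a system with both random and nondeterministic steps, and a *scheduler* chooses the nondeterministic ones. Many requirements in security and planning compare several executions of such a system. The hyperlogics HyperPCTL [1] and PHL [9] express these requirements, but both are undecidable over general schedulers.

Gerlach, Winkler, Ábrahám, Bonakdarpour and Junges [11] found a decidable fragment, *relational reachability*, which compares weighted sums of reachability probabilities. They later added Büchi objectives and conjunctions [12]. In their fragments the probabilities are related, but each event concerns a single run. They ask how far such fragments can be extended while remaining decidable. We study this question in the following form:

> Which relations between runs can be admitted inside a probability operator?

We answer it for all ω-regular relations, for both exact and approximate model checking, in the absence of nested probability operators.

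*Motivating example.* Start a program twice, independently, with different secrets. An observer might ask:

1. Do both runs terminate, or neither?
2. Does the first run terminate before the second?
3. When the first run terminates, is the second in its critical section?

The first event combines facts about the individual runs. The second compares two time points, each determined by one run. The third inspects one run at a time chosen by the other. These events turn out to represent the only three possibilities.

*Three classes of relations.* A relation is *recognizable* if it is a Boolean combination of ω-regular conditions on single runs. It is a *timing relation* if it may also compare finitely many ω-regularly definable time points, each belonging to one run. Table 1 states the classification.

**Table 1.** The trichotomy (Theorem 1). Each verdict concerns the whole logic generated by a relation, as defined in Section 3.

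| Relation | Examples | Exact | Approximate |
|---|---|---|---|
| recognizable | event 1 | decidable | computable |
| timing, not recognizable | event 2; equal running times | undecidable | computable |
| any other ω-regular relation | event 3; meeting; equal traces | undecidable | not computable |

*Verifying timing relations.* Schedulers can postpone events arbitrarily long, so bounding the time horizon does not approximate the value. We instead describe a scheduler by finitely many quantiles of its time points. Up to a small error, the possible descriptions are definable in Presburger arithmetic. Scheduler quantifiers thereby become integer quantifiers.

*Undecidability.* The main difficulty is to treat every relation outside the two classes. We show that each such relation can perform one of a few specific tests on words, and that these tests lead to undecidable problems.

*Summary and contributions.* We give an approximation algorithm for timing relations under arbitrary quantifier alternation (Section 4), a structure theorem for ω-regular relations (Section 5), and matching undecidability results (Section 6). The results concern computability, and we claim no efficient running times. Section 7 discusses earlier work.

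## 2 Preliminaries

An MDP is a triple $\mathcal M=(S,\mathit{Act},\mathbf P)$ with finitely many states and actions and rational transition probabilities. Schedulers are general: they may randomize and use the whole history. A *run* is a sequence in $S^\omega$, and $\Pr_s^\sigma$ is its law under scheduler $\sigma$ from state $s$. Distances between laws are total variation distances. We use two standard facts.

- **(M1)** For fixed $s$, the laws $\Pr_s^\sigma$ are closed under countable convex combinations. Adding a deterministic finite observer to the states does not change which laws are possible.
- **(M2)** Given a finite partition of $S^\omega$ into ω-regular sets, the distributions on its parts achievable from $s$ form a computable rational polytope [10].

A relation $R\subseteq(A^\omega)^k$ over a finite alphabet $A$ is *ω-regular* if it is ω-regular as a language over $A^k$. We use the following facts about words; see [17], and [20] for (W4).

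- **(W1)** The ω-regular relations are effectively those definable in monadic second-order logic (MSO) over $(\mathbb N,<)$, which is decidable. A nonempty ω-regular language contains an ultimately periodic word.
- **(W2)** An ω-regular language $L$ is *saturated* by a computable morphism $h$ into a finite semigroup. This means that if $h(u_i)=h(v_i)$ for nonempty words $u_i,v_i$, then $u_1u_2\cdots\in L$ iff $v_1v_2\cdots\in L$.
- **(W3)** An MSO-definable relation on numbers is a Boolean combination of conditions $t<t'+c$, $t<c$ and $t\equiv c \pmod q$, with constants $c,q\in\mathbb N$.
- **(W4)** A regular language either is a finite union of languages $u_0v_1^*u_1\cdots v_d^*u_d$, or contains $u\{v_0,v_1\}^*u'$ for distinct words $v_0,v_1$ of equal length.

## 3 Problem Statement

Fix an ω-regular relation $R\subseteq(A^\omega)^k$.

**Definition 1.** An *$R$-event* on runs $\pi_1,\dots,\pi_n$ is a Boolean combination of *atoms*

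$$\pi_i\in L \qquad\text{and}\qquad (\lambda_1(\pi_{i_1}),\dots,\lambda_k(\pi_{i_k}))\in R .$$

Here $L\subseteq S^\omega$ is ω-regular, the maps $\lambda_j\colon S\to A$ are applied letter by letter, and indices may repeat. A *term* $\Pr^{\sigma_1,\dots,\sigma_n}_{s_1,\dots,s_n}(E)$ denotes the probability of the $R$-event $E$ when the runs are independent and $\pi_i$ has law $\Pr_{s_i}^{\sigma_i}$. Scheduler variables may also repeat.

An *$R$-sentence* is a closed formula built from rational polynomial inequalities between terms, using Boolean connectives, $\exists\sigma$ and $\forall\sigma$. An *$R$-expression* is built from terms and rational constants, using $+$, $\cdot$, $\min$, $\max$, $\sup_\sigma$ and $\inf_\sigma$.

> **Problem Exact($R$).** Given an MDP and an $R$-sentence, decide whether the sentence holds.
>
> **Problem Approx($R$).** Given an MDP, a closed $R$-expression and a rational $\varepsilon>0$, compute a rational within $\varepsilon$ of the value of the expression.

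Relational reachability properties [11] are $R$-sentences that do not use $R$.

**Definition 2.** A *timestamp* is a function $\theta\colon A^\omega\to\mathbb N$ whose graph $\{(x,0^{\theta(x)}10^\omega)\mid x\in A^\omega\}$ is ω-regular. A relation on $x_1,\dots,x_k$ is *recognizable* if it is a Boolean combination of conditions $x_i\in L$ with $L$ ω-regular. It is a *timing relation* if it is a Boolean combination of such conditions and comparisons $\theta(x_i)<\theta'(x_j)$ of timestamps.

The first and the last occurrence of a letter are timestamps, with value $0$ when they do not exist. If $\theta$ is a timestamp, so is $\theta+c$.

**Theorem 1 (Trichotomy).** *Let $R$ be ω-regular.*

- *(a) If $R$ is recognizable, Exact($R$) is decidable and Approx($R$) is computable.*
- *(b) If $R$ is a timing relation but not recognizable, Exact($R$) is undecidable and Approx($R$) is computable.*
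- *(c) Otherwise, Exact($R$) is undecidable and Approx($R$) is not computable.*

*In (b) and (c), undecidability holds already for sentences $\exists\sigma_1\exists\sigma_2.\ \Pr_{s,s}^{\sigma_1,\sigma_2}(E)>q$. Given a Büchi automaton for $R$, one can decide which case applies.*

## 4 Verifying Recognizable and Timing Relations

A scheduler can remember its initial state. As in [11, Lemma 1], we can therefore split each quantifier into a block of quantifiers of the same kind, one per initial state. We assume from now on that each variable is used with one initial state.

**Theorem 2.** *If $R$ is recognizable, Exact($R$) is decidable.*

*Proof.* Partition $S^\omega$ according to all single-run conditions in the sentence, including those obtained by expanding $R$. By independence, each term is a polynomial in the probabilities of the parts. By (M2), each scheduler quantifier becomes a quantifier over a computable polytope. The resulting sentence about the real field is decidable by Tarski's theorem. ∎

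Now let $R$ be a timing relation, and fix an MDP and a closed $R$-expression $\Phi$.

**Example 1.** Suppose that at every step a scheduler may wait or terminate. Let $t_i\in\mathbb N\cup\{\infty\}$ be the termination time of run $i$. Then

$$\inf_{\sigma_1}\sup_{\sigma_2}\ \Pr\nolimits^{\sigma_1,\sigma_2}(t_1=\infty\ \vee\ t_1<t_2<\infty)=1,$$

since $\sigma_2$ can wait beyond any quantile of the finite values of $t_1$. If termination is allowed only up to a common deadline, the value is $0$, however large the deadline is. Our abstraction must therefore keep time unbounded.

### Step 1: Cut time into cells.

Expand $R$ in $\Phi$, and let $\theta_1,\dots,\theta_d$ be the resulting timestamps on $S^\omega$. We may assume $d\ge1$. Give each run a *colour* in a finite set $C$ that records all its single-run conditions, including the comparisons between its own timestamps. Each event then depends only on colours and on comparisons between timestamps of different runs.

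Fix $\delta=1/D$ for a positive integer $D$, and put $K=2dD$. A *cut* is a tuple $p$ of integers $0=p_0<p_1<\dots<p_K$. Its *cells* are the integer intervals $[p_i,p_{i+1})$, where $p_{K+1}=\infty$.

The *outcome* of a run consists of its colour and the index of the cell containing each timestamp. Outcomes lie in $\Omega=C\times\{0,\dots,K\}^d$. Let $\mathrm{Out}_s(p)$ be the set of outcome distributions achievable from $s$. For each $p$, it is a computable polytope by (M2).

A distribution on $\Omega$ is *$\gamma$-fine* for $p$ if each timestamp lies in each non-singleton cell with probability at most $\gamma$.

**Lemma 1.** *For every scheduler and initial state, there is a cut for which the outcome distribution is $\delta$-fine.*

*Proof.* For each timestamp $\theta_a$ and each $1\le i<D$, take the least $t$ with $\Pr(\theta_a\le t)\ge i\delta$, and cut at $t$ and $t+1$. Any interval avoiding these quantiles contains $\theta_a$ with probability at most $\delta$. Add arbitrary cut points until there are $K$ positive ones. ∎

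### Step 2: Shorten long cells.

**Lemma 2.** *Given an MDP and a rational $\gamma>0$, one can compute $B,P\ge1$ with the following property. If $t,t'\ge B$ and $t\equiv t'\pmod P$, then every state distribution achievable from a state $s$ at time $t$ is within $\gamma$ of one achievable from $s$ at time $t'$.*

*Proof.* Let $\mathcal D_t(s)$ be the compact convex set of distributions achievable at time $t$. Define

$$(\mathcal Lr)(s)=\max_{\alpha}\sum_{s'}\mathbf P(s,\alpha,s')\,r(s'),$$

where $\alpha$ ranges over the enabled actions. The operator $\mathcal L$ is nonexpansive in the maximum norm, and $(\mathcal L^tr)(s)=\max_{\mu\in\mathcal D_t(s)}\mu\cdot r$.

By the theorem of Schweitzer and Federgruen [19] on undiscounted value iteration, applied with zero running rewards, there is a $P$ such that $\mathcal L^{Pt}r$ converges for every $r$. The limit is a fixed point of $\mathcal L^P$. The distance from $\mathcal L^{Pt}r$ to the set of these fixed points is continuous in $r$ and decreases to $0$. By Dini's theorem it does so uniformly on $[0,1]^S$. Hence some $B,P$ satisfy

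$$\forall r\in[0,1]^S\ \exists v.\quad \mathcal L^Pv=v\ \wedge\ \|\mathcal L^Br-v\|_\infty\le\gamma/2 .$$

For given $B,P$ this is a decidable sentence of real arithmetic, so a search finds such a pair.

For $t,t'$ as in the statement, $\mathcal L^{t-B}v=\mathcal L^{t'-B}v$, and therefore $\|\mathcal L^tr-\mathcal L^{t'}r\|_\infty\le\gamma$. For $\mu\in\mathcal D_t(s)$, the minimax theorem gives

$$\min_{\mu'\in\mathcal D_{t'}(s)}\ \max_{r\in[0,1]^S}(\mu-\mu')\cdot r=\max_{r\in[0,1]^S}\bigl(\mu\cdot r-(\mathcal L^{t'}r)(s)\bigr)\le\gamma .$$

The left side is the distance from $\mu$ to $\mathcal D_{t'}(s)$. ∎

Given $B$ and $P$, call two cuts *similar* if the lengths of corresponding finite cells are either equal, or both at least $B$ and congruent modulo $P$.

**Lemma 3.** *One can compute $B,P$ such that, for similar cuts $p,p'$, every element of $\mathrm{Out}_s(p)$ is within $\delta$ of $\mathrm{Out}_s(p')$.*

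*Proof.* Take a morphism on words over $S\times\{0,1\}$ that saturates the graphs of all timestamps and all colour classes, the latter viewed as unmarked words. For $u\in S^+$, let $g(u)$ record the value of $u$ without marks and the set of values of $u$ with exactly one marked position. A deterministic finite observer computes $g$.

Factor a run along the cells as $u_0\cdots u_{K-1}x$. Its outcome is determined by $g(u_0),\dots,g(u_{K-1})$ and $x$, regardless of the lengths of the cells. Indeed, $\theta_a$ lies in cell $i<K$ iff marking some position of $u_i$ gives a word in the graph of $\theta_a$.

Apply Lemma 2 with $\gamma=\delta/K$ to the MDP extended by this observer. Define the *summary* of cell $i$ as $g(u_i)$ together with the first state of the next cell.

Let $\sigma$ be a scheduler, considered with the cut $p$. Conditional on the summaries of the first $i$ cells, the rest of the run follows the law of some scheduler, by (M1). Lemma 2 provides a scheduler for cell $i$ of $p'$ whose summary has the same distribution up to $\gamma$. Use these schedulers in succession, selecting each according to the summaries seen so far. In the last cell, copy the conditional law exactly. After a sequence of summaries that is impossible under $\sigma$, behave arbitrarily.

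Coupling the two processes cell by cell makes their outcomes agree except with probability at most $K\gamma=\delta$. ∎

### Step 3: Replace schedulers by sketches.

Fix $B,P$ from Lemma 3 and a finite rational $\delta$-net $\mathcal N$ of the distributions on $\Omega$. Let $p^\circ$ be the cut similar to $p$ that has the shortest cells. There are finitely many cuts $p^\circ$.

**Definition 3.** A *sketch* for $s$ is a pair $(p,\nu)$ such that $\nu\in\mathcal N$ is $2\delta$-fine for $p$ and within $2\delta$ of $\mathrm{Out}_s(p^\circ)$. A scheduler *matches* the sketch if its outcome distribution for $p$ is within $3\delta$ of $\nu$.

By Lemmas 1 and 3, every scheduler matches some sketch. By Lemma 3, every sketch is matched by some scheduler.

Given a sketch for each variable, we evaluate a term *abstractly* as follows. For each run, draw an independent outcome from the distribution of its sketch. Replace each timestamp by the left endpoint of its cell, and evaluate the event. The abstract value is the probability that the event is true.

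**Lemma 4.** *Suppose a term has $n$ runs and $c$ comparisons between different runs. For matching schedulers and sketches, its true and abstract values differ by at most $(3n+4c)\delta$.*

*Proof.* Couple each run with its abstract outcome, independently for different runs. With probability at least $1-3n\delta$, all abstract outcomes are the true ones.

In that case a comparison is evaluated correctly whenever its two cells are disjoint or both singletons. Otherwise, one of the cells is a non-singleton containing the left endpoint of the other. Conditional on one cell, only one cell of the other cut contains its left endpoint. By independence and fineness, each of the two possibilities has probability at most $2\delta$. ∎

Extend the abstract evaluation to expressions by letting $\sup$ and $\inf$ range over sketches. Under both evaluations, every subexpression is bounded by a constant computable from its syntax. Arithmetic operations, $\min$ and $\max$ are Lipschitz on bounded sets. Quantifiers preserve error bounds, because every scheduler matches a sketch and every sketch is matched.

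By induction, the two values of $\Phi$ differ by at most $\Lambda\delta$, where $\Lambda$ is computable and independent of $\delta$.

### Step 4: Evaluate in Presburger arithmetic.

For fixed $\nu\in\mathcal N$, whether $(p,\nu)$ is a sketch depends only on $p^\circ$ and on which cells are singletons. By (M2), this is an effectively given Presburger condition on $p$.

The abstract value of a term depends only on the chosen elements of $\mathcal N$ and on the relative order of all cut points. It thus takes finitely many rational values, each on an effectively Presburger-definable set of sketches.

Arithmetic, $\min$ and $\max$ preserve this property. So does $\sup$: its value is $q$ iff some sketch gives $q$ and none gives more. The case of $\inf$ is symmetric. Since Presburger arithmetic is decidable, the abstract value of $\Phi$ is computable.

### Overall algorithm.

Choose $\delta$ with $\Lambda\delta\le\varepsilon$ and return the abstract value of $\Phi$. Steps 1–4 prove the following.

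**Theorem 3.** *If $R$ is a timing relation, Approx($R$) is computable.*

## 5 Structure of ω-Regular Relations

We now show what a relation outside the two classes can express.

A *coding of rate $\ell\ge1$* is a map on infinite words computed by a deterministic finite transducer that outputs a fixed initial word and then exactly $\ell$ letters per input letter. A *test* on two words $\alpha_1,\alpha_2$ is a finite conjunction of conditions

$$(\varphi_1(\alpha_{i_1}),\dots,\varphi_k(\alpha_{i_k}))\in R$$

and negations of such conditions, where all codings $\varphi_j$ have the same rate. We say that $R$ *implements* one of the following gadgets if some test agrees with it on its domain.

| Gadget | Domain | Condition |
|---|---|---|
| Sync | $(0^n\#^\omega,\ 0^{n'}\#^\omega)$ | $n=n'$ |
| Eq | $(w\#^\omega,\ w'\#^\omega)$, for bit strings of equal length | $w=w'$ |
| Idx | as for Eq, where $w'$ contains a $1$ | $w$ has a $1$ where $w'$ has its first $1$ |
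| Tail | $\{0,1\}^\omega\times\{0,1\}^\omega$ | the words differ at finitely many positions |

Repeating every input letter a fixed number of times does not affect any gadget. Hence tests for several gadgets can be given a common rate.

Call $R$ *wild* if it implements Tail, or both Sync and Eq, or both Sync and Idx. Otherwise call it *tame*.

**Theorem 4.** *Let $R$ be ω-regular.*

- *(a) If $R$ is tame, it is a timing relation.*
- *(b) If $R$ implements neither Sync nor Tail, it is recognizable.*

### 5.1 Notation

Unary relations are recognizable, so assume $k\ge2$. Single out one coordinate and merge the others. Then $R$ is a language over $\Gamma=A\times A^{k-1}$. We write $\langle u,Y\rangle$ for the word over $\Gamma$ with components $u$ and $Y$ of equal length. Define the ω-regular equivalence

$$x\approx x' \quad\text{iff}\quad \forall y.\ \bigl(\langle x,y\rangle\in R\iff\langle x',y\rangle\in R\bigr).$$

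Let $h\colon\Gamma^+\to H$ saturate $R$. Let $\eta\colon\Gamma^*\to G$ be the quotient morphism that identifies $U$ and $V$ when

$$pUs\in R\iff pVs\in R\qquad\text{for all }p\in\Gamma^*,\ s\in\Gamma^\omega .$$

Equal $h$-values imply equal $\eta$-values, so $G$ is finite. By (W1), we can fix finitely many *contexts* $(p,s)$, with $s$ ultimately periodic, that separate all elements of $G$. Thus a condition $\eta(U)=g$ is a finite conjunction of conditions $pUs\in R$ and $pUs\notin R$. This is how we obtain tests.

The *type* of $u\in A^+$ is the set of all values $h\langle u,Y\rangle$. Taking types is a morphism into the semigroup of subsets of $H$.

Choose $m\ge1$ such that all $m$-th powers in $H$, in $G$ and among types are idempotent. By Ramsey's theorem, choose $N\ge1$ such that every sequence of $N$ elements of $H$ has a nonempty contiguous part with idempotent product.

Given words $X_0,X_1$ and a finite or infinite bit string $w$, we write $X_w$ for $X_{w_0}X_{w_1}\cdots$.

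### 5.2 Four Replacement Rules

Each of the next four lemmas gives a rule that holds unless $R$ implements a gadget.

**Lemma 5.** *Suppose $R$ does not implement Sync.*

- *(i) If $v,z$ are nonempty, $t\ge N$, and $\Delta$ is a positive multiple of $N!\,m\,|z|$, then $uv^twz^\omega\approx uv^{t+\Delta}wz^\omega$ for all finite words $u,w$.*
- *(ii) For all $X_0,X_1\in A^+$ of equal length, there are distinct bit strings $w,w'$ of equal length with $\eta\langle X_w,Y\rangle=\eta\langle X_{w'},Y\rangle$ for all $Y$.*

*Proof.* (i) Suppose some $y$ separates the two words. By (W1), take $y$ ultimately periodic. Among the first $N$ copies of $v$, some $r\le N$ consecutive ones face a factor $Y$ of $y$ such that $h\langle v^r,Y\rangle$ is idempotent. Accordingly write $uv^twz^\omega=u_0v^ru_1z^\omega$ and $y=y_0Yy_1$ with $|u_0|=|y_0|$.

For $n,n'\ge1$, the truth value of

$$\langle u_0v^{rn}u_1z^\omega,\ y_0Y^{n'}y_1\rangle\in R$$

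does not change when both $n$ and $n'$ increase by one. It is therefore a function $g(n-n')$. With $c=\Delta/r$, we have $g(0)\ne g(c)$.

On the other hand, $g(d)=g(d+c)$ for all sufficiently negative $d$. To see this, take $n=1$ and $n'$ large. The word then contains a factor $U^m$, where $U$ pairs $Y^{|z|}$ with a factor of $z^\omega$. Increasing $n'$ by $c$ inserts $U^{c/|z|}$ next to it. Since $m$ divides $c/|z|$, membership in $R$ is unchanged.

Hence there is a least $d_0$ with $g(d_0)\ne g(d_0+c)$. The condition

$$g(n-n'+d_0)=g(d_0)\ \wedge\ g(n-n'+d_0+c)=g(d_0+c)$$

holds if $n=n'$ and fails if $n<n'$. It is a test on $(0^n\#^\omega,0^{n'}\#^\omega)$, since constant offsets can be put into the initial outputs of the codings. Conjoining it with the same test on swapped arguments implements Sync, a contradiction.

(ii) Choose $\Delta$ as in (i), simultaneously for the periods of all contexts. Put $w=0^N10^{N+\Delta}$, $w'=0^{N+\Delta}10^N$ and $w''=0^{N+\Delta}10^{N+\Delta}$. If $p_1,s_1$ are the first components of a context, then (i) gives

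$$p_1X_ws_1\approx p_1X_{w''}s_1\approx p_1X_{w'}s_1 .$$

So no context separates $\langle X_w,Y\rangle$ from $\langle X_{w'},Y\rangle$. ∎

**Lemma 6.** *Let $R$ be tame. Suppose $|a|=|b|\ge1$ and $\eta\langle a,Y\rangle=\eta\langle b,Y'\rangle=e$ is idempotent. Then $(e\,\eta\langle b,Y\rangle\,e)^m=e$.*

*Proof.* In the finite monoid $eGe$, an element is a unit iff its $m$-th power is $e$, and a product is a unit only if all its factors are. Suppose $e\,\eta\langle b,Y\rangle\,e$ is not a unit. Put

$$X_0=aaaba,\quad X_1=abaaa,\quad Y_0=YYYY'Y,\quad Y_1=YY'YYY .$$

Then $\eta\langle X_i,Y_j\rangle$ equals $e$ if $i=j$, and is a non-unit of $eGe$ otherwise. Thus, for bit strings of equal length, $\eta\langle X_{0w},Y_{0w'}\rangle=e$ iff $w=w'$. This implements Eq.

Moreover, $X_0,X_1$ violate the conclusion of Lemma 5(ii), so $R$ also implements Sync. This contradicts tameness. ∎

**Lemma 7.** *Let $R$ be tame. Suppose $a,w\in A^+$ have the same idempotent type and $|w|=\kappa|a|$ for an integer $\kappa$. Put $c=(a^Nwa^N)^m$ and $n=m(2N+\kappa)$. Then $\eta\langle c,Y\rangle=\eta\langle a^n,Y\rangle$ for all $Y$.*

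*Proof.* Suppose the two values differ for some $Y$. Both $c$ and $a^n$ begin and end with $a^N$. In each of these two parts, choose consecutive copies of $a$ that have an idempotent $h$-value together with the corresponding factor of $Y$.

All powers of $a$ have the same type. Hence these two idempotents equal $h\langle a,L\rangle$ and $h\langle a,L'\rangle$ for suitable words $L,L'$. Put $e=\eta\langle a,L\rangle$ and $f=\eta\langle a,L'\rangle$.

Let $X'_0$, $X'_1$ and $Q'$ be the parts of $a^n$, $c$ and $Y$, respectively, that lie between the chosen factors. Put $X_i=aX_i'a$ and $Q=LQ'L'$. The discarded outer parts of $\langle a^n,Y\rangle$ and $\langle c,Y\rangle$ coincide. Therefore $\eta\langle X_0,Q\rangle$ and $\eta\langle X_1,Q\rangle$ are distinct elements of $eGf$.

Let $r=|X_0|/|a|$. Clearly $\eta\langle X_0,L^r\rangle=e$. The word $X_1$ consists of $m$ copies of $w$, separated and surrounded by nonempty powers of $a$. Hence

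$$\eta\langle X_1,L^r\rangle=(e\,\eta\langle w,L^\kappa\rangle\,e)^m=e .$$

The last equality is Lemma 6 for the words $a^\kappa$ and $w$. The lemma applies because $w$ has the type of $a$, so that $\eta\langle w,Y'\rangle=e$ for some $Y'$. In the same way, $\eta\langle X_i,(L')^r\rangle=f$ for both $i$.

Consequently, for every bit string $v=v_0\cdots v_{t-1}$ and every $i<t$,

$$\eta\langle X_v,\ L^{ri}\,Q\,(L')^{r(t-i-1)}\rangle=\eta\langle X_{v_i},Q\rangle .$$

This value reveals $v_i$, so $R$ implements Idx. It also shows that $X_0,X_1$ violate the conclusion of Lemma 5(ii), so $R$ implements Sync. This contradicts tameness. ∎

Lemma 7 permits finitely many replacements in a word. The next lemma lets us pass to infinitely many.

**Lemma 8.** *Let $R$ be tame. Suppose $|a|=|b|\ge1$ and $h\langle a,Y\rangle=h\langle b,Y'\rangle=e$ is idempotent. Then, for all $p\in\Gamma^*$,*

$$p\langle a,Y\rangle^\omega\in R\iff p\bigl(\langle a,Y\rangle\langle b,Y\rangle\bigr)^\omega\in R .$$

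*Proof.* Put $X_0=a^{3m}$, $X_1=(aba)^m$, $Y_0=Y^{3m}$ and $Y_1=(YY'Y)^m$. The four values $h\langle X_i,Y_j\rangle$ generate a monoid $T\subseteq eHe$ with identity $e$, and $h\langle X_i,Y_i\rangle=e$. Lemma 6, applied also with the two pairs exchanged, shows that all four values $\eta\langle X_i,Y_j\rangle$ equal the idempotent $\eta\langle a,Y\rangle$.

For infinite bit strings $\alpha,\beta$, let $F(\alpha,\beta)$ be the truth value of $p\langle X_\alpha,Y_\beta\rangle\in R$. By the statement about $\eta$, deleting the first bit of both arguments does not change $F$. By saturation, we may thus regard $F$ as a function of infinite sequences over $T$ that is invariant under grouping terms and deleting finite prefixes. We must show $F(0^\omega,0^\omega)=F(1^\omega,0^\omega)$.

Let $I$ be the minimal ideal of $T$. We claim that $F$ takes a single value $F_I$ on all sequences with infinitely many terms in $I$. By Ramsey's theorem, such a sequence can be grouped into a prefix followed by $f^\omega$, for an idempotent $f\in I$. Any other idempotent of $I$ has the form $f'=sft$ with $s,t\in T$. Since $fTf$ is a group with identity $f$,

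$$F(f'^{\,\omega})=F((ftsf)^\omega)=F(f^\omega).$$

This proves the claim.

If the lemma fails, then $F(\iota^\omega,0^\omega)\ne F_I$ for some bit $\iota$. Choose bit strings $u,v$ of equal length with $h\langle X_u,Y_v\rangle\in I$, and put $w_0=uv$ and $w_1=vu$. After the prefix $p$, code each bit $i$ of the first argument by $X_{\iota w_i}$ and each bit $j$ of the second by $Y_{0w_j}$.

Equal bits produce the value $h\langle X_\iota,Y_0\rangle$, and different bits produce a value in $I$. So the truth value is $F_I$ exactly when the arguments differ infinitely often. This implements Tail, a contradiction. ∎

### 5.3 From Replacement Rules to Timestamps

**Lemma 9.** *If $R$ is tame, there is a finite set $Z\subseteq A^+$ such that every $x\in A^\omega$ is $\approx$-equivalent to some $uz^\omega$ with $u\in A^*$ and $z\in Z$.*

*Proof.* Let $a,w,c,n$ be as in Lemma 7. We first show

$$p\,(a^Nwa^N)^\omega\approx p\,a^\omega\qquad\text{for all }p\in A^*. \tag{1}$$

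By (W1), it suffices to compare the two words against an ultimately periodic $y$. Write $y=y_0Y^\omega$ with $|y_0|=|pc^i|$ and $|Y|=|c^r|$. Replacing $Y$ by a power, we may assume that $U=\langle a^{nr},Y\rangle$ and $V=\langle c^r,Y\rangle$ have idempotent $h$-values. Put $q=\langle pc^i,y_0\rangle$.

The words $a^{nr}$ and $c^r$ have the same type, so Lemma 8 applies with either in the role of $a$. Therefore

$$qV^\omega\in R\iff q(VU)^\omega=qV(UV)^\omega\in R\iff qVU^\omega\in R .$$

Lemma 7 replaces the finitely many remaining copies of $c$ by $a^n$. This proves (1).

Let $Z$ contain one word of each idempotent type that occurs. Every ultimately periodic word can be written as $pb^\omega$ with $b$ of idempotent type. Passing to a power of $b$, we find a power $a$ of some $z\in Z$ with the same length and type as $b$. Two applications of (1) give

$$pb^\omega\ \approx\ p(b^Na^{2N}b^N)^\omega\ =\ pb^Na^N(a^Nb^{2N}a^N)^\omega\ \approx\ pb^Na^\omega .$$

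The words for which the lemma fails thus form an ω-regular set without ultimately periodic members. This set is empty. ∎

*Proof of Theorem 4.* In both parts $R$ is tame, so Lemma 9 applies. Order the pairs $(z,u)\in Z\times A^*$ first by $z$ and then length-lexicographically by $u$. Represent each $\approx$-class by its least pair $(z,u)$ with $uz^\omega$ in the class. Let $D_z$ be the set of words $u$ for which $(z,u)$ is such a representative. It is MSO-definable and hence regular.

(b) If $D_z$ were infinite, it would contain some $uv^*w$ with $v$ nonempty. Lemma 5(i) would then give two representatives of one class. So $\approx$ has finitely many classes, and each is ω-regular. This holds for every coordinate. Replacing one coordinate by an equivalent word preserves membership in $R$, so $R$ is a finite union of products of classes.

(a) Suppose $D_z$ contains $u\{v_0,v_1\}^*u'$ as in (W4). By the pigeonhole principle, two distinct words of equal length in $\{v_0,v_1\}^+$ have the same type. Their $m$-th powers $a\ne w$ have the same idempotent type. Lemma 7 gives $ucu'z^\omega\approx ua^nu'z^\omega$. But $ucu'$ and $ua^nu'$ are distinct members of $D_z$, a contradiction.

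By (W4), every representative therefore fits one of finitely many patterns

$$u_0v_1^{n_1}u_1\cdots v_d^{n_d}u_d\,z^\omega .$$

For a word $x$, select the first pattern that fits its representative. Then select the lexicographically least tuple of end positions of the factors $v_i^{n_i}$. Both choices are MSO-definable from $x$. Thus the selected pattern is an ω-regular condition on $x$, and the end positions are timestamps of $x$. We set them to $0$ when another pattern is selected.

Do this for every coordinate, and fix one pattern for each. The $k$ representatives are then MSO-definable from the values of the timestamps. Their membership in $R$ is equivalent to that of the original tuple. By (W3), it is a Boolean combination of single-run conditions and comparisons $\theta(x_i)<\theta'(x_j)+c$. Hence $R$ is a timing relation. ∎

## 6 Undecidability and Inapproximability

For a rational probabilistic finite automaton $\mathcal A$, let $\mathcal A(w)$ be the probability of accepting $w$, and let $\mathrm{val}(\mathcal A)=\sup_w\mathcal A(w)$. No algorithm solves any of the following problems.

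- **(U1)** Given $\mathcal A$ over $\{a_1,\dots,a_d\}$ and a rational $q$, decide whether $\mathcal A(w)>q$ for some $w\in a_1^*\cdots a_d^*$ ([3, Theorem 1], following [4]).
- **(U2)** Given $\mathcal A$ and $\varepsilon>0$, approximate $\mathrm{val}(\mathcal A)$ within $\varepsilon$ [8, 16].
- **(U3)** Given $\mathcal A$, decide whether $\mathrm{val}(\mathcal A)=1$ [13].
- **(U4)** Decide whether an equality-free first-order sentence over one binary relation has a finite model (Trakhtenbrot's theorem; see [7]).

*Turning tests into events.* In the MDPs below, each state records the last action. We apply gadgets to words that finite transducers compute letter by letter from the action sequences. Prefixing both arguments with $0$ affects no gadget, which accounts for the initial state.

Suppose all tests in use have rate $\ell$. Insert $\ell-1$ deterministic steps between consecutive steps of the MDP. Add the states of all transducers and, for each coding, a queue of its pending output. Each queue receives $\ell$ letters every $\ell$ steps and emits one letter per step, so it is bounded. The emitted letters define labelings of the states.

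Each test thereby becomes a conjunction of atoms and negated atoms. The possible laws of the original run are unchanged, and single-run conditions remain ω-regular. We may therefore use implemented gadgets directly in events. All runs below start in the same state, which we omit.

### 6.1 Two Existential Quantifiers

The first two reductions use a second run to stop a scheduler from exploiting what it observes, an idea from [9, 18].

Let $\gamma$ be an action sequence that can be played regardless of the states visited, and let $\Pr^\gamma$ be the resulting law. For every scheduler $\sigma$ and measurable set $X$,

$$\Pr\nolimits^\sigma(X\text{ and the action sequence is }\gamma)\le\Pr\nolimits^\gamma(X). \tag{2}$$

This holds for cylinders because the probabilities of the scheduler's choices are at most $1$. It extends to all measurable sets by outer regularity.

**Lemma 10.** *If $R$ implements Sync, then sentences $\exists\sigma_1\exists\sigma_2.\ \Pr^{\sigma_1,\sigma_2}(E)>q$ are undecidable. If $R$ implements both Sync and Eq, then Approx($R$) is not computable.*

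*Proof.* View $\mathcal A$ as an MDP whose actions are its letters. An initial distribution is simulated by a fresh state with averaged transitions. Add an action $\#$ that moves to an accepting or rejecting sink according to the current state. In the sinks, only $\#$ is enabled.

For a regular language $W$, let $E$ say that both runs have the same action sequence, that this sequence lies in $W\#^\omega$, and that the first run accepts. By independence and (2),

$$\Pr\nolimits^{\sigma_1,\sigma_2}(E)\le\sum_{w\in W}\Pr\nolimits^{\sigma_2}(\text{the action sequence is }w\#^\omega)\cdot\mathcal A(w).$$

If both schedulers play $w\#^\omega$ with $w\in W$, the probability is $\mathcal A(w)$. Thus

$$\sup_{\sigma_1,\sigma_2}\Pr\nolimits^{\sigma_1,\sigma_2}(E)=\sup_{w\in W}\mathcal A(w).$$

Membership in $W\#^\omega$ is a single-run condition, so it remains to test equality of two words in $W$.

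For $W=a_1^*\cdots a_d^*$, two words are equal iff, for each $i$, their longest prefixes in $\{a_1,\dots,a_i\}^*$ have equal length. This takes $d$ Sync tests, and (U1) gives the first claim.

If $W$ contains all words, use Sync for the lengths and, for each letter, Eq for the positions where it occurs. Now (U2) gives the second claim. ∎

**Lemma 11.** *If $R$ implements Tail, both conclusions of Lemma 10 hold.*

*Proof.* This time, let $\#$ record whether the current state is accepting and then restart $\mathcal A$. Let $X$ say that infinitely many rounds are completed and all but finitely many accept. Let $E$ say that the first run satisfies $X$ and that the two action sequences differ at finitely many positions. The latter condition takes one Tail test per action.

If $\mathrm{val}(\mathcal A)=1$, choose words $w_i$ with $\mathcal A(w_i)\ge1-2^{-i}$, and let both schedulers play $w_1\#w_2\#\cdots$. By the Borel–Cantelli lemma, $E$ has probability $1$.

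If $\mathrm{val}(\mathcal A)<1$, then $\Pr^\gamma(X)=0$ for every $\gamma$, because the rounds are independent and each rejects with probability at least $1-\mathrm{val}(\mathcal A)$. Given the second run, only countably many action sequences of the first are compatible with $E$. By (2) and Fubini's theorem, $E$ has probability $0$ under all schedulers. Both claims now follow from (U3). ∎

### 6.2 Alternating Quantifiers

**Lemma 12.** *If $R$ implements both Sync and Idx, then Approx($R$) is not computable.*

*Proof.* We encode a finite graph in the correlations between the bits of a random word.

Consider the deterministic MDP in which a scheduler writes any word over $\{0,1\}^3$ and may end it with $\#^\omega$. Every law on these action sequences comes from a scheduler. Call the three components tracks $0,1,2$. Let $\mathrm{len}(\pi)$ be the length of the written word, and let $\mathrm{pos}(\pi)$ be the position of the first $1$ on track $0$. Either may be infinite.

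A scheduler is an *$n$-word*, for $n\ge1$, if $\mathrm{len}=n$ almost surely. An $n$-word is a *pointer to $i<n$* if also $\mathrm{pos}=i$ almost surely.

*Restricting the quantifiers.* By Sync, the following are $R$-expressions:

$$\mathrm{err}_0(\sigma)=1-\Pr\nolimits^{\sigma,\sigma}\bigl(0<\mathrm{len}(\pi_1)=\mathrm{len}(\pi_2)<\infty\bigr),$$

$$\mathrm{err}_1(\sigma,\tau)=1-\Pr\nolimits^{\sigma,\tau,\tau}\bigl(\mathrm{len}(\pi_1)=\mathrm{len}(\pi_2)=\mathrm{len}(\pi_3)<\infty\ \wedge\ \mathrm{pos}(\pi_2)=\mathrm{pos}(\pi_3)<\infty\bigr).$$

Let $q_n=\Pr^\sigma(\mathrm{len}=n)$. Then $1-\mathrm{err}_0(\sigma)=\sum_{n\ge1}q_n^2\le\max_{n\ge1}q_n$. So the law of $\sigma$ is within $\mathrm{err}_0(\sigma)$ of the law of an $n$-word, for some $n$. Likewise, if $\sigma$ is an $n$-word, the law of $\tau$ is within $\mathrm{err}_1(\sigma,\tau)$ of that of a pointer of length $n$. The errors vanish on $n$-words and on such pointers, respectively.

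Every expression $\Psi$ is $\Lambda$-Lipschitz in the law of each free variable, for some $\Lambda$ computable from its syntax. Consequently, if $\sigma$ is an $n$-word, then

$$\sup_\tau\bigl(\Psi-\Lambda\,\mathrm{err}_1(\sigma,\tau)\bigr)\qquad\text{and}\qquad\inf_\tau\bigl(\Psi+\Lambda\,\mathrm{err}_1(\sigma,\tau)\bigr)$$

are exactly the supremum and infimum of $\Psi$ over pointers of length $n$. In the same way, $\mathrm{err}_0$ restricts a quantifier to the schedulers that are $n$-words for some $n$.

*Defining a graph.* For $j\in\{1,2\}$, let $E_j$ say that track $j$ of $\pi_1$ at $\mathrm{pos}(\pi_2)$ differs from track $0$ of $\pi_1$ at $\mathrm{pos}(\pi_3)$. For an $n$-word and two pointers of length $n$, this is a Boolean combination of two Idx tests. Put

$$\mathrm{same}_j(\rho,\tau)=1-4\Pr\nolimits^{\sigma,\rho,\tau}(E_j),$$

$$\mathrm{edge}(\tau,\tau')=\sup_{\text{pointers }\rho}\ \min\bigl(\mathrm{same}_1(\rho,\tau),\ \mathrm{same}_2(\rho,\tau')\bigr).$$

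For a fixed $n$-word $\sigma$, these values depend only on the positions pointed to.

Let $\psi$ be a sentence as in (U4). Translate its relation symbol to $\mathrm{edge}$, negation to multiplication by $-1$, conjunction to $\min$, and disjunction to $\max$. Translate its quantifiers to suprema and infima over pointers. Let $\Phi$ be the supremum of the result over all $n$-words $\sigma$, for all $n$.

*Soundness.* An $n$-word defines a graph on $\{0,\dots,n-1\}$ whose edges are the pairs with $\mathrm{edge}>0$. By induction, a subformula with positive value is true in this graph, and one with negative value is false. So $\Phi\le0$ if $\psi$ has no finite model.

*Completeness.* Suppose $\psi$ has a finite model with vertex set $V$. Let $n$ be at least the number of vertices and the number of edges. Fix a surjection $v\colon\{0,\dots,n-1\}\to V$, and assign distinct positions to the edges.

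Let $\sigma$ draw independent fair bits $r_x$ for $x\in V$, and one more fair bit $r_*$. At position $i$ it writes $r_{v(i)}$ on track $0$. On tracks $1$ and $2$ it writes $r_x$ and $r_y$ if the edge $(x,y)$ is assigned to $i$. It writes $r_*$ on both if no edge is.

Each value $\mathrm{same}_j$ is $1$ when it compares a bit with itself, and $-1$ when it compares independent bits. Hence, on pointers to $i$ and $i'$, the value of $\mathrm{edge}$ is $1$ if $(v(i),v(i'))$ is an edge, and $-1$ otherwise. Since $\psi$ does not use equality, duplicating vertices preserves its truth. Therefore $\Phi\ge1$.

Approximating $\Phi$ within $1/3$ would thus solve (U4). ∎

### 6.3 The Trichotomy

*Proof of Theorem 1.* Theorems 2 and 3 give the positive claims, since recognizable relations are timing relations.

If $R$ is not recognizable, it implements Sync or Tail by Theorem 4(b). Lemmas 10 and 11 then give undecidability for sentences of the stated form.

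If $R$ is not a timing relation, it is wild by Theorem 4(a). Lemmas 10–12 then show that Approx($R$) is not computable.

Finally, recognizability is decidable [6, 15]. To decide whether $R$ is a timing relation, search in parallel for a description as in Definition 2 and for tests showing that $R$ is wild. Each candidate can be checked by (W1). One search succeeds by Theorem 4. They cannot both succeed, by Theorem 3 and Lemmas 10–12. ∎

The boundary for exact model checking does not depend on Boolean combinations inside the probability operator. It already appears in the format of [11], a single existentially quantified weighted sum.

**Corollary 1.** *Let $R$ be ω-regular. Sentences of the form*

$$\exists\sigma_1\exists\sigma_2.\ \sum_i q_i\cdot\Pr\nolimits_{s,s}^{\sigma_1,\sigma_2}(E_i)>q,$$

*where each $E_i$ is a single atom, are decidable if and only if $R$ is recognizable.*

*Proof.* One direction is Theorem 2. For the other, the events in Lemmas 10 and 11 have the form $E=X\wedge\bigwedge_iE'_i$. Here $X$ is the acceptance condition of the first run, and each $E'_i$ is an atom or a negated atom. By the union bound,

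$$\Pr(X)-\sum_i\Pr(\neg E_i')\le\Pr(E).$$

Equality holds for the witnessing schedulers in those proofs, because they satisfy every $E_i'$ almost surely. So the left side can replace $\Pr(E)$ in both reductions. Moving its constants to the threshold gives the required form. ∎

## 7 Related Work

*Relational and multi-objective properties.* The closest work is that of Gerlach et al. [11, 12], who give efficient algorithms and complexity bounds for alternation-free properties with single-run events. Theorem 2 covers ω-regular objectives and alternation, but it is a direct consequence of multi-objective model checking [10]. Our contribution to the exact problem is the converse: adding any non-recognizable ω-regular relation destroys decidability.

*Probabilistic hyperlogics and decentralized planning.* The undecidability proofs for HyperPCTL [1] and PHL [9] use particular formulas that simulate probabilistic automata. Pontiggia et al. [18] obtain undecidability with a single probability operator by synchronizing the actions of two runs. Lemmas 10 and 11 adapt these reductions, and Theorem 4 is what makes them apply to whole classes of relations.

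Races between independent agents motivate [18], whose algorithm searches for memoryless or bounded-memory policies. Jonáš et al. [14] study the expected time until the first of several independent agents arrives. They prove NP-hardness and the existence of nearly optimal finite-memory strategies. Theorem 3 concerns probabilities instead of expected times, and gives guaranteed precision over general schedulers with alternation.

*Relations on words.* Recognizability of ω-regular relations is decided in [6, 15] through the index of the equivalence $\approx$. The passage to finitely many tails and regular representatives in Section 5.3 follows ideas of Bárány, Kaiser and Rubin [2] for ω-automatic equivalences of countable index. Extracting standard hard problems from a finite semigroup is in the spirit of Tesson and Thérien's classification of regular languages by communication complexity [21]. Restricting quantifiers through penalties, as in Lemma 12, is a standard device of continuous logic [5].

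## 8 Conclusion

We classified all ω-regular relations by their effect on model checking finite MDPs over general schedulers, without nested probability operators. The resulting logic is decidable exactly for recognizable relations. Its values are approximable exactly for timing relations.

Three questions remain open. First, we have not determined the complexity of approximation for timing relations. Second, Lemma 12 uses alternation, so the alternation-free fragment may be approximable for further relations, such as event 3 of the introduction. Third, our reductions may use several instances of $R$, and the classification for a single instance may differ.
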